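\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\def\qed{\hfill $\Box$}

\begin{document}
\title{On Which Viruses Can Die Out in a Generic Tri-Virus SIS Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost every trajectory of a generic bivirus networked susceptible-infected-susceptible (SIS) model converges to an equilibrium. The proof relies on monotonicity, which is lost with three viruses. We show that the part of the conclusion concerning extinction remains true. Assume that the infection matrices are irreducible and that the Jacobian is nonsingular at each equilibrium with at most two viruses; the latter holds for almost all parameters. Then almost every trajectory of the tri-virus system either converges to a stable equilibrium from which a virus is missing, or has each of the three viruses reach a fixed positive level in every late time window $[t,\kappa t]$. Hence a virus dies out from a set of initial states of positive measure if, and only if, it is absent from some stable equilibrium, and this depends only on the next-generation matrices. On reciprocal networks the dichotomy holds, with uniform persistence, for every initial state containing all three viruses. We also answer a question of Gracy, Ye, Anderson and Uribe: on three or more nodes, rescaling the healing rates to one need not preserve the stability of equilibria. With four viruses it can even change whether a virus can die out.
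\end{abstract}

\section{Introduction}
The first thing one wants to know about competing viruses is which of them can disappear. For networked SIS models the answer is known when there are at most two viruses. A single virus obeys a threshold law \cite{LY}. The bivirus model \cite{SS,Liu} is a monotone system, and Ye, Anderson and Liu \cite{YAL} drew two conclusions from this. First, for generic parameters almost every trajectory converges to a stable equilibrium. Second, the stable equilibria depend on the infection matrices $B^k$ and the healing matrices $D^k$ only through the next-generation matrices $(D^k)^{-1}B^k$. One may therefore set all healing rates to one.

Gracy, Ye, Anderson and Uribe \cite{G1} showed that with three viruses no orthant order is preserved. They asked what becomes of both conclusions. The sequel \cite{G2} proves generic finiteness of the equilibria and gives conditions for the existence of coexistence equilibria, but leaves both questions open. The convergence results for endemic states in these papers are local, or require identical viruses.

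Persistence theory offers a general approach. The closest result is that of Hofbauer and Schreiber \cite{HS}, whose criterion for structured populations uses the invasion exponents of \emph{all} invariant measures on the extinction set. For a network these measures are not known, since monotonicity does not exclude unstable cycles or more complicated recurrence in a bivirus subsystem. Nor can one simply apply \cite{YAL} after the third virus has faded. A decaying virus acts as an input on the other two, and could conceivably steer an open set of trajectories onto an unstable set. We prove that this does not happen.

The results are as follows. The first two assume irreducible infection matrices and a nondegeneracy condition (Assumptions~\ref{a:1} and~\ref{a:2}).
\begin{enumerate}[label=\roman*)]
\item For any number of viruses, almost every trajectory either converges to a stable equilibrium with at most two viruses, or keeps at least three viruses returning to a fixed level; see Theorem~\ref{t:main}. For three viruses this gives a necessary and sufficient test for extinction. The test involves finitely many equilibria and is unaffected by rescaling the healing rates; see Corollary~\ref{c:test}.
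\item For three viruses on a reciprocal network, there is no exceptional set among the states containing all three viruses, and survival is uniform; see Theorem~\ref{t:rec}.
\item On any number $n\ge3$ of nodes, rescaling the healing rates can stabilize or destabilize a coexistence equilibrium of three viruses. For four viruses it can change whether a virus can die out. The linear length of the time windows in Theorem~\ref{t:main} cannot be reduced. See Theorem~\ref{t:ex}.
\end{enumerate}

Several ingredients are borrowed. We use Hirsch's generic convergence theorem \cite{H85} and Conley's chain recurrence \cite{Con}. Lemma~\ref{l:exp} adapts ideas of Hirsch \cite{H99} and of Pol\'a\v{c}ik and Tere\v{s}\v{c}\'ak \cite{PT} on unstable recurrence in monotone systems. Bena\"im \cite{B00} showed that random perturbations drive a cooperative system away from such recurrence. Here the perturbation is deterministic and depends on the state, and the new step is to control it by an invariant cone in logarithmic coordinates (Lemma~\ref{l:esc}). Section~\ref{s:rec} adapts a cubic identity of He and Ni \cite{HN}. The examples transfer to networks some Lotka--Volterra phenomena of the kind found by May and Leonard \cite{ML} and Zeeman \cite{Z}.

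\subsection*{Paper Outline}
Section~\ref{s:prob} sets up the model. Section~\ref{s:main} proves the main theorem, Section~\ref{s:rec} treats reciprocal networks, and Section~\ref{s:ex} treats the rescaling of healing rates. Section~\ref{s:con} concludes.

\subsection*{Notations}
Inequalities between vectors are entrywise, and $a\gg b$ means that all of them are strict. The all-ones vector is $\one$. For a square matrix, $\rho(\cdot)$ is the spectral radius and $s(\cdot)$ the largest real part of an eigenvalue. A matrix is Metzler if its off-diagonal entries are nonnegative. Norms and distances are taken in $\ell^\infty$ unless marked otherwise. ``Almost every'' refers to Lebesgue measure.

\section{Problem Formulation}\label{s:prob}
\subsection{Model}
Let $m\ge3$ viruses compete on $n\ge2$ nodes, and let $x_i^k$ be the fraction of node $i$ that carries virus $k$. The model of \cite{Pare,G1} is
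\begin{equation}\label{e:sys}
\dot x^k=\big(-D^k+S(x)B^k\big)x^k,\qquad S(x)=I-\sum_{l=1}^m\diag(x^l),
\end{equation}
with $D^k=\diag(\delta_i^k)$ and $B^k=[\beta^k_{ij}]$. We write $S_i$ for the diagonal entries of $S$. The state space $\mathcal D=\{x\ge0:\sum_kx^k\le\one\}$ is forward invariant \cite[Lemma~1]{Pare}. Virus $k$ \emph{dies out} if $x^k(t)\to0$, and \emph{survives} otherwise.

The next-generation matrices are $K^k=(D^k)^{-1}B^k$. A \emph{rescaling} replaces each pair $(D^k,B^k)$ by $(\hat D^k,\hat D^kK^k)$, with $\hat D^k$ positive diagonal. The choice $\hat D^k=I$ gives \emph{unit healing rates}.

\subsection{Assumptions and Preliminary Lemmas}
\begin{assm}\label{a:1}
All $\delta_i^k$ are positive, and every $B^k$ is nonnegative and irreducible.
\end{assm}

This is assumed throughout. Put $\bar\delta=\max\delta^k_i$, so that $x^k(t)\ge e^{-\bar\delta t}x^k(0)$. If $\rho(K^k)>1$, virus $k$ on its own has an equilibrium $\tilde x^k\gg0$ that is globally asymptotically stable among nonzero states. Otherwise it dies out, and we put $\tilde x^k=0$ \cite{LY}.

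\begin{lem}\label{l:har}
There are $\sigma>0$ and $H\ge1$ such that every solution lies, for $t\ge2$, in
\[
\mathcal G=\{x\in\mathcal D:\ S_i\ge\sigma,\ x_j^k\le Hx_i^k\ \text{ for all }i,j,k\}.
\]
\end{lem}
\textit{Proof:} We have $\dot S_i\ge c_1(1-S_i)-c_2S_i$ with positive constants $c_1,c_2$. Hence $S_i\ge\sigma$ for $t\ge1$. For $t\ge2$, comparison gives
$e^{-\bar\delta}e^{\sigma B^k}x^k(t-1)\le x^k(t)\le e^{B^k}x^k(t-1)$,
and both matrix exponentials have positive entries.\qed

At an equilibrium $p$, therefore, each virus is either \emph{absent} ($p^k=0$) or \emph{resident} ($p^k\gg0$). An absent virus $k$ \emph{invades} $p$ if $\rho(S(p)K^k)>1$, that is, if $s(-D^k+S(p)B^k)>0$. In that case the left Perron vector $u\gg0$ of the latter matrix satisfies, for some $\lambda>0$,
\begin{equation}\label{e:inv}
\tfrac{d}{dt}\,u^\top x^k\ge\lambda\,u^\top x^k\quad\text{in a neighborhood of }p.
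\end{equation}
We call an equilibrium \emph{stable} if its Jacobian is Hurwitz, and \emph{unstable} if the Jacobian has an eigenvalue with positive real part. By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, the states attracted to an unstable equilibrium form a null set.

Let $\mathcal E$ be the set of equilibria with at most two residents, and let $\mathcal E_s$ be the set of stable ones among them.

\begin{assm}\label{a:2}
The Jacobian of \eqref{e:sys} is nonsingular at every point of $\mathcal E$.
\end{assm}

\begin{lem}\label{l:basic}
For fixed $B^1,\dots,B^m$, Assumption~\ref{a:2} holds for almost all healing rates. When it holds, $\mathcal E$ is finite and each of its points is stable or unstable. A point of $\mathcal E$ is stable if, and only if, no absent virus invades it and the block of the Jacobian belonging to its residents is Hurwitz. The last condition is automatic for a single resident. Assumption~\ref{a:2}, $\mathcal E$ and $\mathcal E_s$ are unchanged by rescaling.
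\end{lem}
\textit{Proof:} At $p\in\mathcal E$ the Jacobian is block triangular. It has one block for the residents and a block $-D^k+S(p)B^k$ for each absent virus. Each block is irreducible and Metzler, after changing the sign of the second resident if there are two. Its $s(\cdot)$ is therefore an eigenvalue, and is nonzero under Assumption~\ref{a:2}. For a single resident $k$, the resident block maps $p^k$ to $-\diag(B^kp^k)p^k\ll0$, so it is Hurwitz. Nonsingular equilibria are isolated, so $\mathcal E$ is finite.

A rescaling multiplies the vector field by a positive diagonal matrix. This preserves equilibria and nonsingularity. It also preserves the sign of $s(\cdot)$ for an irreducible Metzler matrix, as one sees by applying the product to the Perron vector.

For genericity (see also \cite[Proposition~4]{G2}), fix the set of residents. The corresponding equilibria form the preimage of the residents' healing rates under $x\mapsto(S_i(B^kx^k)_i/x^k_i)_{i,k}$. By Sard's theorem, for almost all such rates the preimage is countable and the resident blocks are nonsingular. At each of these equilibria, $\det(-D^k+S(p)B^k)$ is a nonzero polynomial in the healing rates of the absent virus $k$. Fubini's theorem finishes the proof.\qed

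\subsection{Monotone dynamical systems and bivirus faces}
A \emph{face} is the subset of $\mathcal D$ on which all viruses outside a given pair vanish. Let $F$ be the face of the pair $\{1,2\}$. Denote its state by $y=(x^1,x^2)$, its vector field by $f$ and its semiflow by $\varphi_t$. Let $F^\circ$ be its interior in $\mathbb R^{2n}$. An equilibrium is \emph{$F$-stable} if $Df$ is Hurwitz there.

Put $P=\diag(I,-I)$. Write $y\preceq y'$ if $P(y'-y)\ge0$, and $y\prec y'$ if $P(y'-y)\gg0$. The matrix $P\,Df(y)P$ is Metzler on $F$ and irreducible on $F^\circ$ \cite[Lemma~3.3]{YAL}. Hence $\varphi_t$ preserves $\preceq$. Hirsch's theorem \cite[Theorem~4.1]{H85} applies on the convex open set $F^\circ$: for almost every point whose forward orbit has compact closure in $F^\circ$, the $\omega$-limit set consists of equilibria.

\subsection{Problem Statements}
\begin{enumerate}[label=\roman*)]
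\item Which viruses can die out from a set of initial states of positive measure, and what do those trajectories converge to?
\item When do all three viruses stay bounded away from zero?
\item Which conclusions are preserved when the healing rates are rescaled?
\end{enumerate}

\section{Which viruses can die out?}\label{s:main}
\begin{thm}\label{t:main}
Consider system \eqref{e:sys} with $m\ge3$ under Assumptions~\ref{a:1} and~\ref{a:2}. There are $\eta>0$ and $\kappa>1$ such that, for almost every $x(0)\in\mathcal D$, exactly one of the following holds.
\begin{enumerate}[label=\alph*)]
\item $x(t)$ converges exponentially to a point of $\mathcal E_s$.
\item For every sufficiently large $t$, at least three viruses $k$ satisfy $x^k(\tau)\ge\eta\one$ at some time $\tau=\tau(k)\in[t,\kappa t]$.
\end{enumerate}
\end{thm}

\begin{cor}\label{c:test}
Let $m=3$, under Assumptions~\ref{a:1} and~\ref{a:2}.
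\begin{enumerate}[label=\roman*)]
\item A proper subset of $\{1,2,3\}$ is the set of survivors for a set of initial states of positive measure if, and only if, it is the set of residents of a point of $\mathcal E_s$.
\item All three viruses survive from almost every initial state if, and only if, $\mathcal E_s=\emptyset$.
\item Both properties are unchanged by rescaling.
\end{enumerate}
\end{cor}
\textit{Proof:} In case b) no virus dies out. The basin of a stable equilibrium is open in $\mathcal D$, so it has positive measure. Statement iii) follows from Lemma~\ref{l:basic}.\qed

The rest of the section proves Theorem~\ref{t:main}. We work with one face $F$ at a time. While the other viruses are rare, a trajectory spends all but a bounded amount of time near the recurrent set of $F$. We split that set into finitely many equilibria and an expanding remainder, and bound the time spent near each piece.

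\subsection{The recurrent set of a face}
An \emph{$\eps$-chain} is a sequence in $F$ with $\|y_{j+1}-\varphi_1(y_j)\|\le\eps$. Let $R$ be the set of points that lie on a periodic $\eps$-chain for every $\eps>0$. It is standard \cite{Con,B99} that $R$ is compact, that $\varphi_t(R)=R$ for $t\ge0$, and that $R$ contains all $\alpha$-limit sets, $\omega$-limit sets and homoclinic orbits in $F$.

A closed set $\mathcal T\subset F$ is \emph{trapping} if $\varphi_t$ maps it into its interior, relative to $F$, for all $t>0$. For small $\eps$, an $\eps$-chain that enters $\mathcal T$ remains within $\eps$ of $\varphi_1(\mathcal T)$. Therefore:
\begin{quote}
(T) A point of $R$ whose forward orbit meets a trapping set lies in the interior of that set.
\end{quote}

Let $\mathcal E_F$ consist of the $F$-stable equilibria and the equilibria in $F$ with at most one resident. Put $\Lambda=R\setminus\mathcal E_F$.

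\begin{lem}\label{l:R}
The points of $\mathcal E_F$ are isolated in $R$. The set $\Lambda$ is a compact subset of $F^\circ$ with $\varphi_t(\Lambda)=\Lambda$, and $s(Df)>0$ at every equilibrium in $\Lambda$.
\end{lem}
\textit{Proof:} Since $\varphi_t(R)=R$, we have $R\subset\mathcal G$. Comparison with the single-virus model also gives $x^k\le\tilde x^k$ on $R$. An $F$-stable equilibrium has arbitrarily small trapping neighborhoods, so it is isolated in $R$ by (T).

Suppose that virus 2 invades $(\tilde x^1,0)$, where $\tilde x^1=0$ is allowed. Let $v$ be the right Perron vector of $-D^2+(I-\diag\tilde x^1)B^2$. Choose $q\gg\tilde x^1$ close to $\tilde x^1$ with
\[
-D^1q+(I-\diag q)B^1q\ll0 .
\]
One can take $q$ to be a multiple of $\tilde x^1$ slightly larger than $\tilde x^1$. If $\tilde x^1=0$, take a small multiple of the Perron vector of $B^1-D^1$. Consider $\mathcal T_\eps=\{y\in F: x^1\le q,\ x^2\ge\eps v\}$. On this set, $x^1_i=q_i$ implies $\dot x^1_i<0$, and $x_i^2=\eps v_i$ implies
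\[
\dot x_i^2\ge\eps\big(-\delta_i^2v_i+(1-q_i-\eps v_i)(B^2v)_i\big)>0,
\]
provided $q$ is close enough to $\tilde x^1$ and $0<\eps\le\eps_0$. So all these sets are trapping. By (T), $\min_i x_i^2/v_i\notin(0,\eps_0]$ on $R$. Hence
\begin{equation}\label{e:gap}
\text{every point of $R$ has $x^2=0$ or $x^2\ge\eps_0v$.}
\end{equation}
The same holds with the viruses exchanged.

Next, $0$ is isolated in $R$. If neither virus invades $0$, then $R=\{0\}$. If exactly one does, the other vanishes on $R$ and \eqref{e:gap} applies. If both do, \eqref{e:inv} shows that the sets $\{(u^1)^\top x^1+(u^2)^\top x^2\ge\eps\}$ are trapping for all small $\eps$, and (T) applies.

It follows that $(R\cap\{x^2=0\})\setminus\{0\}$ is a compact invariant set of the single-virus model that avoids $0$. It contains at most the point $(\tilde x^1,0)$. That point is either $F$-stable or invaded by virus 2, and in the second case it is isolated by \eqref{e:gap}. The same applies to $(0,\tilde x^2)$. Thus $\Lambda$ is compact and invariant, and both viruses are present on it. Since $\Lambda\subset\mathcal G$, it lies in $F^\circ$. The last claim follows from Assumption~\ref{a:2}.\qed

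We do not assume that $\Lambda$ consists of equilibria. Put $\Pi_t(y)=P\,D\varphi_t(y)P$.

\begin{lem}\label{l:exp}
\begin{enumerate}[label=\roman*)]
\item Almost every point of $F$ converges to an $F$-stable equilibrium.
\item There is $d_0>0$ such that $\|y'-y\|_1\ge d_0$ whenever $y,y'\in\Lambda$ and $y\prec y'$.
\item There is a positive integer $T$ such that, for every $y\in\Lambda$, all entries of $\Pi_T(y)$ are at least $4$.
\end{enumerate}
\end{lem}
\textit{Proof of statement i):} This is essentially \cite[Theorem~3.6]{YAL}. An $\omega$-limit set is a connected subset of $R$, so it is a point of $\mathcal E_F$ or lies in $\Lambda$. In the second case Hirsch's theorem applies. Thus almost every point converges to one of finitely many equilibria. Those that are not $F$-stable attract only a null subset of $F$.

\textit{Proof of statement ii):} By i), some $q$ with $y\prec q\prec y'$ converges to an $F$-stable equilibrium $p$. Then $\omega(y)\preceq p\preceq\omega(y')$. Both limit sets lie in $\Lambda$, so both viruses are resident at $p$. Let $v$ be the Perron vector of $P\,Df(p)P$, whose eigenvalue is negative. For small $\eps>0$ we have $f(p+\eps Pv)\prec0$. By monotonicity, $\{z\in F:z\preceq p+\eps Pv\}$ is trapping. The orbit of $y$ enters this set, because $\varphi_t(y)\preceq\varphi_t(q)\to p$. By (T), $y$ lies in it. Letting $\eps\to0$ gives $y\preceq p$, and likewise $p\preceq y'$. Hence $\|y'-y\|_1\ge\|p-y\|_1$. Take $d_0$ to be the $\ell^1$ distance from $\Lambda$ to $\mathcal E_F$.

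\textit{Proof of statement iii):} By irreducibility and compactness, the entries of $\Pi_1$ on $\Lambda$ lie in $[a,1/a]$ for some $a\in(0,1)$. Fix $y\in\Lambda$ and put
\[
h(t)=\Pi_t(y)\one,\qquad g(t)=Pf(\varphi_t(y))=\Pi_t(y)g(0).
\]
At integer times $j\ge1$, the entries of $h(j)$ agree within a factor $a^{-2}$. The vector of ratios $g_i(j)/h_i(j)$ is therefore updated by a stochastic matrix with entries at least $a^4/(2n)$. So these ratios converge exponentially to a common limit $c$.

Suppose that $h(j)$ is bounded. If $c=0$, then $g$ decays exponentially and $\varphi_t(y)$ converges. If $c\ne0$, then all entries of $g$ eventually have the sign of $c$. Every coordinate of $\varphi_t(y)$ is then eventually monotone, and again the orbit converges. The limit is an equilibrium in $\Lambda$, where $P\,Df\,P$ has a positive Perron eigenvalue. Pairing $h$ with the left Perron vector shows that $h$ grows exponentially, a contradiction.

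Thus each $y\in\Lambda$ has an integer $j$ with $\Pi_j(y)\one\gg2\cdot\one$. By compactness, $j$ can be chosen bounded on $\Lambda$. Concatenating such intervals shows that $\min_i(\Pi_j(y)\one)_i\to\infty$ uniformly on $\Lambda$. Finally, $\Pi_{j+1}(y)\ge a\,\Pi_j(\varphi_1(y))\one\one^\top$.\qed

\subsection{Rare viruses cannot hold a trajectory near $\Lambda$}
We now return to the full system and regard $\Lambda$ as a subset of $\mathcal D$. Near $\Lambda$, a rare virus may grow faster than $\Pi_t$ expands, so the expansion in Lemma~\ref{l:exp} need not dominate in the original coordinates. However, the equation of a rare virus is nearly linear and positive. It is therefore nearly nonexpansive in logarithmic coordinates, and in those coordinates the expansion does dominate.

\begin{lem}\label{l:esc}
There is $\kappa_0>1$ such that the following holds for all sufficiently small $\gamma>0$. For almost every $x(0)\in\mathcal D$ and all large integers $j$, some integer $j'\in[j,\kappa_0j]$ has $\dist(x(j'),\Lambda)>\gamma$.
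\end{lem}
\textit{Proof:} Assume $\Lambda\neq\emptyset$. We may discard the null set of states in which some virus is absent.

\emph{Step 1: an invariant cone.} Use the coordinates $y$ and $w_i^k=\log x_i^k$ for $k\ge3$. Write variations as $\xi=P\,dy$ and $\zeta=dw$. Differentiating $\dot w^k_i=-\delta_i^k+S_i\sum_j\beta^k_{ij}e^{w^k_j-w^k_i}$ gives
\begin{equation}\label{e:var}
\dot\zeta_i^k=\sum_jS_i\beta_{ij}^k\frac{x_j^k}{x_i^k}(\zeta_j^k-\zeta_i^k)-\frac{(B^kx^k)_i}{x_i^k}\Big(\xi_i^1-\xi_i^2+\sum_{l\ge3}x_i^l\zeta_i^l\Big).
\end{equation}
Start at a point of $\mathcal G$ whose distance to some $y_0\in\Lambda$ tends to zero. On $[0,T]$, the ratios $x_j^k/x_i^k$ are bounded in terms of $H$, $T$ and the parameters. The entries $x^l_i$ with $l\ge3$ are $o(1)$. In the equation for $\xi$, the coefficient of $\xi$ is $P\,Df(\varphi_t(y_0))P+o(1)$, and the coefficient of $\zeta$ is $o(1)$. The first sum in \eqref{e:var} is a Markov generator, and so its evolution does not increase $\|\zeta\|$.

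By Gronwall's inequality, the derivative of the time-$T$ map has the form $\xi^+=G_{11}\xi+G_{12}\zeta$, $\zeta^+=G_{21}\xi+G_{22}\zeta$, where
\[
G_{11}=\Pi_T(y_0)+o(1),\qquad G_{12}=o(1),\qquad \|G_{21}\xi\|\le L\|\xi\|_1,\qquad \|G_{22}\|\le1+o(1).
\]
The constant $L\ge1$ and the error terms are uniform. Choose $\gamma_0>0$ so that, at points of $\mathcal G$ within $\gamma_0$ of $\Lambda$, all entries of $G_{11}$ are at least $3$, $\|G_{12}\|\le1/L$, and $\|G_{22}\|\le2$. On the convex cone
\[
\mathcal C=\{(\xi,\zeta):\ \xi\ge0,\ \|\zeta\|\le L\|\xi\|_1\}
\]
we then have, for some constant $L'$,
\begin{equation}\label{e:cone}
\xi^+\ge2\|\xi\|_1\one,\qquad\|\xi^+\|_1\le L'\|\xi\|_1,\qquad\|\zeta^+\|\le3L\|\xi\|_1 .
\end{equation}
In particular, $\|\xi^+\|_1\ge4\|\xi\|_1$ and $(\xi^+,\zeta^+)\in\mathcal C$.

\emph{Step 2: few points stay near $\Lambda$.} Put $d_1=\min\{\gamma_0/2,\ d_0/(2L')\}$, and let
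\[
\gamma<\min\{\gamma_0/2,\ d_1/L',\ d_0/(8n)\}.
\]
Let $U=\{x\in\mathcal G:\dist(x,\Lambda)\le\gamma\}$. Let $U_N$ be the set of states whose trajectories lie in $U$ at the times $0,T,\dots,NT$.

Take two points of $U$ whose difference $(\xi,\zeta)$ lies in $\mathcal C$ and satisfies $\|\xi\|_1\le d_1$. The segment joining them in the coordinates $(y,w)$ interpolates the rare viruses geometrically. It therefore lies in $\mathcal G$ and within $\gamma+d_1\le\gamma_0$ of $\Lambda$. Integrating along it shows that \eqref{e:cone} also holds for the difference of their images.

Now suppose that two points of $U_N$ have difference $(\xi_0,0)$, where $\xi_0$ is a positive multiple of $\one$ and $4^{-N}d_1<\|\xi_0\|_1\le d_1$. Let $\xi_j$ be the $\xi$-component of their difference at time $jT$. There is a first $j\le N$ with $\|\xi_j\|_1>d_1$. By \eqref{e:cone},
\[
\|\xi_j\|_1\le L'd_1,\qquad \xi_j\ge(2d_1/L')\one .
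\]
Both trajectories are within $\gamma$ of $\Lambda$ at time $jT$. This gives two points $y\prec y'$ of $\Lambda$ with $\|y'-y\|_1\le L'd_1+4n\gamma<d_0$, contrary to Lemma~\ref{l:exp}~ii).

Hence each segment of $\ell^1$ length $d_1$ in the direction $(P\one,0)$ meets $U_N$ in a set of diameter at most $4^{-N}d_1$. These segments are also straight in the original coordinates. By Fubini's theorem, $U_N$ has volume at most $c\,4^{-N}$, with $c$ independent of $N$.

\emph{Step 3: all late visits.} Let $b$ be a positive integer such that the divergence of \eqref{e:sys} is at least $-b$ on $\mathcal D$. By Liouville's formula, the initial states with $x(j)\in U_{bj}$ have volume at most $c\,e^{bj}4^{-bj}$. This is summable in $j$. By the Borel--Cantelli lemma, almost every trajectory has $x(j)\notin U_{bj}$ for all large $j$. Since $x(t)\in\mathcal G$ for $t\ge2$, the claim follows with $\kappa_0=1+bT$.\qed

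\subsection{Proof of Theorem~\ref{t:main}}
Fix the face $F$. Consider the closed $\gamma$-neighborhoods in $\mathcal D$ of $\Lambda$ and of the points of $\mathcal E_F$. Choose $\gamma$ so small that Lemma~\ref{l:esc} applies, the neighborhoods are disjoint, and no trajectory passes from one to another in unit time.

By Lemma~\ref{l:basic}, each $p\in\mathcal E_F$ either belongs to $\mathcal E_s$ or is invaded by some virus. Shrinking $\gamma$, we may assume in the first case that its neighborhood lies in its basin. In the second case we may assume that \eqref{e:inv} holds for one unit of time after any visit to its neighborhood.

Take an initial state $x(0)\gg0$ outside the null set of Lemma~\ref{l:esc}, and suppose that a) fails. Then the trajectory never enters the neighborhood of a point of $\mathcal E_s$. Suppose it is in the neighborhood of an invaded point at the times $j,j+1,\dots,j'$. Then
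\[
u^\top\one\ge u^\top x^k(j')\ge e^{\lambda(j'-j)}e^{-\bar\delta j}\,u^\top x^k(0),
\]
so $j'+1\le(2+\bar\delta/\lambda)j$ for large $j$. Together with Lemma~\ref{l:esc}, this yields a constant $\kappa_1\ge2$, independent of $x(0)$, with the following property. A run of consecutive integer times in one neighborhood that starts at a large time $j$ has ended before $\kappa_1j$.

The set $\{y\in F:\dist(y,R)\ge\gamma\}$ is compact and disjoint from $R$. Hence, for some $\eps>0$, none of its points lies on a periodic $2\eps$-chain. Cover it by $N_0$ subsets of diameter at most $\eps$. An $\eps$-chain visits each subset at most once, since a second visit would close a periodic $2\eps$-chain. So every $\eps$-chain has at most $N_0$ terms at distance $\gamma$ or more from $R$.

Choose $\eta_0\le\gamma$ so small that $\|y(j+1)-\varphi_1(y(j))\|\le\eps$ whenever $\|x^k(j)\|\le\eta_0$ for all $k\ge3$. Put $\kappa=2\kappa_1^{2N_0+1}$. Suppose that, for some large $t$, all viruses $k\ge3$ satisfy $\|x^k\|\le\eta_0$ throughout $[t,\kappa t]$. Then the points $y(j)$ at the integer times of this window form an $\eps$-chain. These times therefore split into at most $N_0$ single exceptional times and at most $N_0+1$ runs, each run spent in one neighborhood. The integer that follows any such piece is at most $\kappa_1$ times its first element. Hence
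\[
\lfloor\kappa t\rfloor+1\le\kappa_1^{2N_0+1}(t+1)\le\kappa t,
\]
which is false.

So some virus outside $\{1,2\}$ exceeds $\eta_0$ at some node during the window. By Lemma~\ref{l:har}, it then exceeds $\eta=\eta_0/H$ at every node. Apply this to each of the finitely many faces, and take the smallest $\eta$ and the largest $\kappa$. The set of viruses that reach $\eta\one$ in $[t,\kappa t]$ is then contained in no pair, which is b). Clearly a) and b) exclude each other.\qed

\section{Uniform persistence on reciprocal networks}\label{s:rec}
Call the network \emph{reciprocal} if there is a positive diagonal matrix $W=\diag(w_i)$ such that every $WK^k$ is symmetric. This covers undirected layers with $D^k=\delta^kI$, as in \cite{SS}, and all their rescalings.

\begin{thm}\label{t:rec}
Let $m=3$, let Assumptions~\ref{a:1} and~\ref{a:2} hold, and let the network be reciprocal. There is $\eta>0$ such that every trajectory with $x^1(0),x^2(0),x^3(0)\neq0$ either converges to a point of $\mathcal E_s$ or satisfies
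\[
\liminf_{t\to\infty}x_i^k(t)\ge\eta\quad\text{for all }i,k.
\]
In particular, the system is uniformly persistent if, and only if, $\mathcal E_s=\emptyset$.
\end{thm}
\textit{Proof:} For an equilibrium $p$, put $u_i(p)=1/S_i(p)$ and $Q_p^k=W(\diag u(p)-K^k)$. This matrix is symmetric, and $Q^k_pp^k=0$. It is positive semidefinite if $\rho(S(p)K^k)\le1$, and positive definite if that inequality is strict.

\emph{Step 1: $\Lambda$ is empty in every face.} Let $q\preceq p$ be $F$-stable equilibria. Put $a^1=p^1-q^1\ge0$ and $a^2=q^2-p^2\ge0$. Then
\begin{equation}\label{e:pic}
\sum_iw_i\big(u_i(p)-u_i(q)\big)(a_i^1)^2=(q^1)^\top Q_p^1q^1-(p^1)^\top Q_q^1p^1\le0 .
\end{equation}
If $q^1=0$, the inequality holds because $Q^1_q$ is positive semidefinite. Otherwise $p^1\ge q^1\gg0$, and the middle expression equals
\[
\frac12\sum_{i,j}w_iK^1_{ij}\,(p^1_iq^1_j-p^1_jq^1_i)^2\Big(\frac1{p^1_ip^1_j}-\frac1{q^1_iq^1_j}\Big)\le0 .
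\]
Add to \eqref{e:pic} the corresponding inequality for virus 2, in which $p$ and $q$ are exchanged. Since $u_i(p)-u_i(q)=u_i(p)u_i(q)(a_i^1-a_i^2)$, we obtain
\[
\sum_iw_iu_i(p)u_i(q)\,(a_i^1-a_i^2)^2(a_i^1+a_i^2)\le0 .
\]
Thus $a^1=a^2$ and $S(p)=S(q)$. The segment from $q$ to $p$ then consists of equilibria, so $p=q$ because $\mathcal E$ is finite.

Suppose now that $y\in\Lambda$. By Lemma~\ref{l:exp}~i), there are points below and above $y$ that converge to $F$-stable equilibria $q$ and $p$. Then $q\preceq\omega(y)\preceq p$, so $\omega(y)=\{p\}$. This contradicts $\omega(y)\subset\Lambda$.

Consequently every orbit in a face converges, no face contains a homoclinic orbit, and every equilibrium with two residents is stable within its face.

\emph{Step 2: the faces contain no cycle of connecting orbits.} Every virus present on a complete orbit in $\mathcal D$ has $\rho(K^k)>1$. By \eqref{e:inv}, no connecting orbit ends at $0$. No connecting orbit in a face starts at an equilibrium with two residents. So a cycle can pass only through the single-virus equilibria $E_k$.

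Consider a connection from $E_k$ to $E_l$, where necessarily $k\ne l$. Virus $k$ is present on it, so by \eqref{e:inv} it does not invade $E_l$. Hence $Q^k_{E_l}$ is positive definite, and
\[
0<(\tilde x^k)^\top Q^k_{E_l}\tilde x^k=\sum_iw_i(\tilde x^k_i)^2\big(u_i(E_l)-u_i(E_k)\big).
\]
The function $\Psi(u)=u-2\log u-1/u$ is convex on $[1,\infty)$, and $\Psi'(u_i(E_k))=(\tilde x_i^k)^2$. Therefore $\sum_iw_i\Psi(u_i)$ is strictly larger at $E_l$ than at $E_k$. This excludes cycles.

\emph{Step 3.} Let $X_0$ be the set of states that contain all three viruses and lie in no basin of a point of $\mathcal E_s$. Let $X$ be its closure. The basins are open, so $X\setminus X_0$ is the part of $X$ lying in the faces. Both $X_0$ and $X\setminus X_0$ are forward invariant.

We use the acyclicity theorem \cite[Theorem~4.1]{HW} in the following form. Suppose that every orbit in $X\setminus X_0$ converges to one of finitely many equilibria. Suppose also that these equilibria form no cycle in $X\setminus X_0$, are isolated invariant sets of $X$, and attract no point of $X_0$. Then the $\omega$-limit sets of points of $X_0$ are uniformly bounded away from $X\setminus X_0$.

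The first two hypotheses were verified above. Each equilibrium $p\in X\setminus X_0$ is invaded by some virus, by Step 1 and Lemma~\ref{l:basic}. By \eqref{e:inv}, $p$ attracts no point of $X_0$, and the invader vanishes on every invariant set near $p$. Such a set lies in a face, so any orbit in it other than $p$ would be homoclinic to $p$. Hence $p$ is isolated. The acyclicity theorem and Lemma~\ref{l:har} give the result.\qed

\section{Does rescaling the healing rates preserve stability?}\label{s:ex}
By Lemma~\ref{l:basic}, only the equilibria with three or more residents are in question.

\begin{thm}\label{t:ex}
Let $n\ge3$. Each of the following holds on a nonempty open set of entrywise positive next-generation matrices. Healing matrices that are not specified equal $I$.
\begin{enumerate}[label=\roman*)]
\item ($m=3$) There is exactly one equilibrium with three residents. With unit healing rates it is unstable, and almost every trajectory converges to $(\tilde x^1,0,0)$. With $D^1=\frac1{25}I$ it is stable.
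\item ($m=3$) An equilibrium with three residents is stable with unit healing rates, and unstable with $D^1=25I$.
\item ($m=4$) With unit healing rates, virus 4 survives from almost every initial state. With $D^1=\frac1{25}I$, it dies out from a nonempty open set of initial states.
\item ($m=3$) With unit healing rates, $\mathcal E_s=\emptyset$. Yet there are $c>0$ and a nonempty open set of initial states such that, for every large $t$, some virus has norm at most $e^{-ct}$ throughout $[t,(1+c)t]$.
\end{enumerate}
\end{thm}

By Lemma~\ref{l:basic} and Fubini's theorem, almost every member of these open sets satisfies Assumption~\ref{a:2}. So statement iii) shows that the invariance of extinction under rescaling is lost with four viruses. Statement iv) shows that the windows in Theorem~\ref{t:main} cannot be shortened to length $o(t)$, and that Theorem~\ref{t:rec} fails without reciprocity.

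\subsection{A family of networks near the epidemic threshold}
Let $M$ be a $3\times3$ row-stochastic matrix with entries at least $1/10$, and let $r\gg0$. Define $A\in\mathbb R^{n\times3}$ by $A_{ik}=9/10$ if $k=\min\{i,3\}$, and $A_{ik}=1/20$ otherwise. Obtain $C\in\mathbb R^{3\times n}$ from $(20M-\one\one^\top)/17$ by dividing its third column equally among the columns $3,\dots,n$. Then $A$ and $C$ are positive and row-stochastic, and $CA=M$.

Put $a_i^k=A_{ik}$ and $b_i^k=C_{ki}/A_{ik}$, so that $(b^k)^\top a^k=1$. For small $\eps>0$, take
\begin{equation}\label{e:K}
K^k=(1+\eps r_k)\,a^k(b^k)^\top+\eps^2\Delta^k,\qquad D^k=\delta_kI,\qquad k=1,2,3 .
\end{equation}
Here the $\Delta^k$ are arbitrary matrices with entries in $(-1,1)$. All estimates below are uniform in the $\Delta^k$, which gives the openness claimed in the theorem.

Write $x^k=\eps(\theta_ka^k+v^k)$ with $(b^k)^\top v^k=0$. Substitution in \eqref{e:sys} gives
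\begin{equation}\label{e:sf}
\dot\theta_k=\eps\delta_k\Big[\theta_k\Big(r_k-(M\theta)_k-\big(C\textstyle\sum_lv^l\big)_k\Big)+O(\eps)\Big],\qquad \dot v^k=-\delta_kv^k+O(\eps).
\end{equation}
The remainders are $O(\eps)$ in $C^1$ on bounded sets of $(\theta,v)$. Since $x^k\ge0$ and $b^k\gg0$, we have $\|x^k\|=O(\eps\theta_k)$ on $\mathcal D$, and there the first remainder is $O(\eps)\theta_k$. Moreover, $(C\sum_lx^l)_k\ge(Cx^k)_k\ge\eps\theta_k/20$. Hence, throughout $\mathcal D$,
\begin{equation}\label{e:bd}
\dot\theta_k\le\eps\delta_k\theta_k\,(r_k+1-\theta_k/20).
\end{equation}
It follows that on every compact invariant set $\theta$ is bounded independently of $\eps$, and $v=O(\eps)$. In the slow time $\eps t$, the limiting system is
\begin{equation}\label{e:LV}
\theta_k'=\delta_k\theta_k\big(r_k-(M\theta)_k\big),\qquad\theta\ge0 .
\end{equation}

Recall that a compact invariant set is \emph{internally chain transitive} (ICT) if any two of its points can be joined, within the set, by arbitrarily long orbit segments separated by arbitrarily small jumps. Every $\omega$-limit set is ICT. Suppose that a continuous function is strictly monotone along orbits outside a closed invariant set, on which it takes finitely many values. Then every ICT set lies in that invariant set and in one level set of the function \cite[Proposition~6.4]{B99}.

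\begin{lem}\label{l:red}
The following hold for small $\eps$.
\begin{enumerate}[label=\roman*)]
\item Each nonsingular equilibrium of \eqref{e:LV} continues to an equilibrium of \eqref{e:sys} with the same residents. If it is stable or unstable, so is its continuation. If all equilibria of \eqref{e:LV} are nonsingular, then \eqref{e:sys} has no other equilibria.
\item If every ICT set of \eqref{e:LV} is a hyperbolic equilibrium, then every ICT set of \eqref{e:sys} is an equilibrium.
\end{enumerate}
\end{lem}
\textit{Proof:} For i), apply the implicit function theorem to $(\dot\theta/\eps,\dot v)=0$, both in the full space and in the subspace of the residents. The eigenvalues at the continuation are $-\delta_k+o(1)$ and $\eps(\lambda+o(1))$, where $\lambda$ ranges over the eigenvalues for \eqref{e:LV}. As $\eps\to0$, equilibria of \eqref{e:sys} can accumulate only at equilibria of \eqref{e:LV}. Local uniqueness therefore gives the last claim.

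For ii), take ICT sets of \eqref{e:sys} along a sequence $\eps\to0$. On these sets $\theta$ solves \eqref{e:LV} up to an error $O(\eps)$. For any $T_0>0$, chains can be subdivided into segments of slow duration between $T_0$ and $2T_0$. Hence every Hausdorff limit of the $\theta$-projections is ICT for \eqref{e:LV}, and so is a single hyperbolic equilibrium.

Let $(\hat\theta,\hat v)$ be the difference between a complete orbit in such a set and the continued equilibrium, and take suprema over all times. The second equation in \eqref{e:sf} gives $\sup\|\hat v\|\le O(\eps)\sup\|\hat\theta\|$. In slow time, the first equation reads $\hat\theta'=J\hat\theta+o(1)\hat\theta+O(1)\hat v$, with $J$ a fixed hyperbolic matrix. The formula for bounded solutions gives $\sup\|\hat\theta\|\le o(1)\sup\|\hat\theta\|$. Thus the difference vanishes for small $\eps$.\qed

\subsection{Proof of Theorem~\ref{t:ex}}
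\textit{Proof of statement i):} Take $r=\one$ and
\[
M=\frac1{10}\begin{bmatrix}1&6&3\\2&2&6\\5&1&4\end{bmatrix}.
\]
System \eqref{e:LV} has six equilibria:
\[
0,\quad e_1=(10,0,0),\quad e_2=(0,5,0),\quad e_3=(0,0,\tfrac52),\quad q=(4,1,0),\quad \one .
\]
Let $\delta=\one$. The origin is a source. The growth rates of the two absent species are $(-1,-4)$ at $e_1$, $(-2,\frac12)$ at $e_2$, and $(\frac14,-\frac12)$ at $e_3$. The point $q$ is a saddle in its plane, with transverse eigenvalue $-\frac{11}{10}$.

For $\delta=(d,1,1)$, ten times the Jacobian at $\one$ has characteristic polynomial
\begin{equation}\label{e:char}
\lambda^3+(6+d)\lambda^2+(2-21d)\lambda+110d .
\end{equation}
At $d=1$ this equals $(\lambda+10)(\lambda^2-3\lambda+11)$. So for $\delta=\one$ all six equilibria are hyperbolic, and all but $e_1$ are unstable. At $d=\frac1{25}$ the coefficients are positive and $6.04\cdot1.16>4.4$. The polynomial is then Hurwitz, by the Routh--Hurwitz test.

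It remains to find the ICT sets for $\delta=\one$. An ICT set other than $\{0\}$ avoids the source $0$. Put $\Theta=\sum_k\theta_k$, $h=\theta/\Theta-\one/3$ and $V=\theta_1\theta_2\theta_3/\Theta^3$. Since $M\one=\one$ and $\one^\top h=0$,
\[
(\log V)'=3\Theta\,h^\top Mh=-\tfrac{3}{10}\Theta\,(5h_2^2+7h_2h_3+3h_3^2),
\]
which is negative for $h\neq0$. So the ICT set lies on the diagonal or in $\{V=0\}$. On the three coordinate planes,
\begin{align*}
10\,(\log(\theta_1/\theta_2))'&=\theta_1-4\theta_2&&(\theta_3=0),\\
10\,(\log(\theta_3/\theta_2))'&=\theta_2+2\theta_3&&(\theta_1=0),\\
10\,(\log(\theta_1/\theta_3))'&=4\theta_1+\theta_3&&(\theta_2=0).
\end{align*}
Thus on $\{V=0\}$ the direction $\theta/\Theta$ moves monotonically along the two arcs $q\to e_1$ and $q\to e_2\to e_3\to e_1$. Normalized arc length from $q$ is strictly increasing except on the rays through these four points. The ICT set therefore lies on one of these rays or on the diagonal. The dynamics on each ray is logistic, so the set is an equilibrium.

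By Lemma~\ref{l:red}, with unit healing rates every trajectory of the network converges to one of six equilibria. Five of them are unstable, so almost every trajectory converges to $(\tilde x^1,0,0)$. With $D^1=\frac1{25}I$, the continuation of $\one$ is stable.

\textit{Proof of statement ii):} Keep $M$, and take $r=M\theta^*$ with $\theta^*=(\frac1{25},1,1)$. The Jacobian of \eqref{e:LV} at $\theta^*$ is $-\diag(\delta_k\theta_k^*)M$. By \eqref{e:char}, it is stable for $\delta=\one$ and unstable for $\delta=(25,1,1)$. Apply Lemma~\ref{l:red}~i).

\textit{Proof of statement iii):} To the network of statement i), add
\[
K^4=(1+\tfrac45\eps)\one\pi^\top+\eps^2\Delta^4,
\]
where $\pi\gg0$ is a probability vector with $\pi_1=1/34$. At the continuation $p$ of an equilibrium $\theta$,
\[
\rho(S(p)K^4)=1+\eps\big(\tfrac45-\pi^\top A\theta\big)+O(\eps^2).
\]
We have $\pi^\top A\theta=\frac34$ at $\theta=e_1$, and $\pi^\top A\theta=1$ at $\theta=\one$. So virus 4 invades the first of these equilibria, and its block is Hurwitz at the second.

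With $D^1=\frac1{25}I$, the continuation of $\one$ is therefore stable in the four-virus system, and virus 4 dies out on its basin. With unit healing rates, suppose that virus 4 dies out. The $\omega$-limit set is then an ICT set of the tri-virus system, so it is one of the six equilibria. All six are unstable in the four-virus system. Hence this happens only on a null set.

\textit{Proof of statement iv):} Take $r=\delta=\one$ and the May--Leonard matrix
\[
M=\frac18\begin{bmatrix}2&1&5\\5&2&1\\1&5&2\end{bmatrix}.
\]
The equilibria of \eqref{e:LV} are $0$, $\one$ and one point on each axis, and all are nonsingular. At each axis point the absent species have growth rates $\frac12$ and $-\frac32$. By Lemma~\ref{l:red}~i), $\mathcal E_s=\emptyset$.

For $\theta$ bounded and $\|v\|\le\sqrt\eps$, equation \eqref{e:sf} gives, in slow time,
\[
(\log\theta_1\theta_2\theta_3)'=3-\Theta+o(1),\qquad
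\Theta'=\Theta\Big(1-\frac{\Theta}{8}\big(3-\|\theta/\Theta\|_2^2\big)\Big)+o(1).
\]
Choose $c_0>0$ so small that $\Theta=3.1$ and $\theta_1\theta_2\theta_3\le c_0$ imply $\|\theta/\Theta\|_2^2\ge0.45$. At such points $\Theta'>0$, because $3.1\cdot2.55<8$. Using also \eqref{e:sf} and \eqref{e:bd}, we see that for small $\eps$ the set
\[
\{x\in\mathcal D:\ 0<\theta_1\theta_2\theta_3\le c_0,\ \ \Theta\ge3.1,\ \ \|\theta\|\le40,\ \ \|v\|\le\sqrt\eps\}
\]
is forward invariant. It has nonempty interior, and $\theta_1\theta_2\theta_3$ decays exponentially on it. So at each large time $t$ some virus is exponentially small in $t$. Growth rates are bounded, and the claim follows for small $c$.\qed

\begin{rem}
Three nodes are needed in statements i) and ii). If $n=2$ and $p$ has three residents, then $\sum_kc_kp^k=0$ for some $c\neq0$. The vector $(c_kp^k)_k$ lies in the kernel of the Jacobian, so $p$ is not exponentially stable for any healing rates. For $n=2$, rescaling therefore preserves the set of exponentially stable equilibria.
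\end{rem}

\section{Conclusion}\label{s:con}
In a generic tri-virus SIS network, almost every trajectory that loses a virus converges to a stable equilibrium. The possible extinctions can therefore be read off from finitely many equilibria, computed with unit healing rates. The same normalization is not valid for the stability of three-virus coexistence, nor for extinction among four viruses. On reciprocal networks that satisfy Assumption~\ref{a:2}, the test for extinction is also an exact test for uniform persistence.

These results do not describe the dynamics when all three viruses survive. They also exclude degenerate parameters, such as those giving the lines and planes of equilibria in \cite{G1}. It would be interesting to know whether Theorem~\ref{t:main} has an analogue for periodically varying rates.

\end{document}
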